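# QUADRATIC CONVERGENCE OF AN INTERIOR POINT METHOD FOR SYMMETRIC CONE MPCCs NEAR GENERIC POINTS OF A SOLUTION SET WITH QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual interior point method is given for mathematical programs with complementarity constraints (MPCCs) over symmetric cones, which include orthants, second-order cones and semidefinite cones. Each iteration solves one linear system. Local q-quadratic convergence is proved when the data have Lipschitz second derivatives and the larger of the objective excess and the constraint violation grows quadratically with the distance from the solution set. No constraint qualification, strong stationarity or strict complementarity is assumed, and the solutions need not be isolated. The theorem applies near each point of an open dense subset of the solution set, and this subset contains every isolated solution. The method takes as input a sufficiently small upper bound on the initial distance to the solution set. It succeeds for almost every value of a vector that initializes the multipliers.

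**Key words.** Barrier method, MPCC, symmetric cone, quadratic growth, nonisolated solutions, error bound.

**AMS subject classifications.** 90C33, 90C51, 90C22, 65K05.

## 1. Introduction.

We study the problem

$$\begin{array}{ll}\min\limits_{x,w,y} & f(x,w,y)\\ \text{s.t.} & h(x,w,y)=0\\ & x\in K_X\\ & K_Y\ni w\perp y\in K_Y\end{array}\tag{1.1}$$

where $K_X$ and $K_Y\neq\{0\}$ are symmetric cones and $h$ has values in $\mathbb R^q$. When both cones are nonnegative orthants, (1.1) is the usual MPCC. We call this the *polyhedral case*.

In the polyhedral case, Raghunathan and Biegler [21, Theorem 4.5] proved that a modified primal-dual interior point method converges q-quadratically. They assume strong stationarity, linear independence of the active gradients (MPCC-LICQ), a second order sufficient condition (MPCC-SOSC) and upper level strict complementarity. The starting point must also lie near a strictly complementary primal-dual solution. The superlinear results of DeMiguel *et al.* [5] and Leyffer *et al.* [19] for other interior point methods rest on assumptions of the same kind.

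Other methods dispense with some of these assumptions. Nurkanović [20] treats strongly stationary points without strict complementarity. Harder *et al.* [14] treat M-stationary points under MPCC-LICQ and a strong second order condition. Izmailov and Solodov [15] need no constraint qualification, but start near a multiplier that satisfies the second order sufficient condition. So does stabilized SQP [9]. For equality constraints it suffices that the multiplier be *noncritical*, meaning that its reduced Hessian is nonsingular [16]. Wu *et al.* [25] recently obtained a q-quadratic rate for the primal sequence under these same hypotheses.

Quadratic growth is a weaker requirement, for two reasons. First, it can hold at an isolated minimizer although no single multiplier satisfies the second order sufficient condition [1]. In that situation Anitescu [2, 3] obtains superlinear convergence by solving quadratically constrained subproblems. Second, growth can be measured from a set of minimizers. The Levenberg–Marquardt method of Guo *et al.* [13] permits nonisolated solutions, but it requires an error bound for a primal-dual stationarity system. For nonpolyhedral cones, optimality conditions are developed in [6, 27]. We know of no quadratic convergence theorem for that case under a growth condition.

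This paper proves q-quadratic convergence for (1.1), of both the primal-dual and the primal iterates, under the condition

$$\max\{f(z)-f(\bar z),\ \|h(z)\|\}\ \ge\ \sigma\operatorname{dist}(z,\mathcal S)^2.\tag{1.2}$$

Here $z=(x,w,y)$, $\sigma>0$, and $\mathcal S$ is the set of feasible points with the same objective value as the feasible point $\bar z$. The inequality is required for those $z$ near $\bar z$ that satisfy the cone and complementarity constraints. As in [21], the second derivatives are Lipschitz continuous. The result, Theorem 4.4, has three restrictions.

1. The ranks of three matrices must be constant along $\mathcal S$ near $\bar z$. This holds on an open dense subset of $\mathcal S$, and it is automatic at an isolated solution.
2. The method must be given a small number $\varepsilon\ge\operatorname{dist}(z^0,\mathcal S)$. Some input besides $z^0$ is unavoidable in general (§5.3). At an isolated, weakly stationary solution of a polyhedral problem, $\varepsilon$ can be computed from a primal-dual residual.
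3. The multipliers are initialized from a random vector. The probability of failure is $\mathcal O(\|z^0-\bar z\|+\varepsilon^{1/3})$.

Under the assumptions of [21], the first restriction is void, $\varepsilon$ is computable, and no randomization is needed (Corollary 4.6).

The algorithm differs from that of [21], and several of its ingredients are known. The dual residual is scaled by the primal variable, as in affine scaling [4]. The step and its one-step analysis are those of the projected Levenberg–Marquardt method [17, 26]. Computing multipliers from the primal point in order to avoid critical ones was proposed by Fischer *et al.* [10]. The main work here is to derive a primal-dual error bound from (1.2). This extends to degenerate constraints a phenomenon that Rebjock and Boumal [22] established for unconstrained $C^2$ functions. The derivation uses a rank argument going back to Flanders [11] and an eigenvalue count in the spirit of Wegner [24].

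Section 2 draws the second order consequences of (1.2). The algorithm is stated in §3 and analyzed in §4. Examples follow in §5 and conclusions in §6.

**Notation.** Norms are Euclidean, or induced by Euclidean norms. The adjoint and pseudoinverse of a linear map $A$ are $A^*$ and $A^\dagger$. The derivative of a map $c$ is $c'$, and $\nabla c=(c')^*$. The projection onto a closed convex set $V$ is $\Pi_V$. Superscripts index iterates. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the problem and on $\bar z$, as do the constants in $\mathcal O(\cdot)$ in Lemmas 4.1–4.3.

## 2. Preliminaries.

The cone $K=K_X\times K_Y\times K_Y$ is the cone of squares of a Euclidean Jordan algebra $\mathbb E$ with product $\circ$, unit $e$ and the trace inner product. For an orthant, $\circ$ is the componentwise product and $e$ is the vector of ones. For symmetric matrices, $a\circ b=(ab+ba)/2$. Put

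$$L_ab=a\circ b,\qquad Q_a=2L_a^2-L_{a\circ a}.$$

For matrices, $Q_ab=aba$. We use the following standard facts [8, Chapters III and IV].

**(J1)** Each $z$ can be written $z=\sum_i\zeta_ie_i$, where the $e_i\in K$ are orthonormal idempotents with sum $e$. The eigenvalues $\zeta_i$ depend continuously on $z$, and $z\in K$ exactly when they are nonnegative. The space $\mathbb E$ is an orthogonal sum of subspaces $\mathbb E_{ij}$ on which $L_z$ acts as $(\zeta_i+\zeta_j)/2$ and $Q_z$ acts as $\zeta_i\zeta_j$.

**(J2)** Every $Q_a$ maps $K$ into $K$. If $a$ is invertible, $Q_a$ preserves the number of positive eigenvalues of each element of $K$.

**(J3)** For $z\in K$, let $p_z=\sum_{\zeta_i=0}e_i$ and $N_z=\ker L_z$. Then $Q_{p_z}=\Pi_{N_z}$, $p_z=\Pi_{N_z}e$ and $\Pi_{N_z}L_{p_z}=\Pi_{N_z}$. If $g\in N_z$, then $L_g$ commutes with $L_z$.

Two elements of a symmetric cone are orthogonal exactly when their Jordan product vanishes. We therefore set

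$$\mathcal C=\{z\in K: w\circ y=0\},\qquad c(z)=(h(z),\,w\circ y)\in\mathbb R^l,$$

using orthonormal coordinates for $w\circ y$. Fix a feasible point $\bar z$ and define

$$\mathcal S=\{z\in K: c(z)=0,\ f(z)=f(\bar z)\},\qquad b(z)=L_z\nabla f(z),\qquad B(z)=L_z\nabla c(z).$$

**Definition 2.1 (Regular point).** *A point of $\mathcal S$ is regular if the ranks of $L_z$, $B(z)$ and $[\,b(z)\ \ B(z)\,]$ are constant for $z\in\mathcal S$ near that point.*

The definition involves only points of $\mathcal S$, and none of the ranks is required to be full. We work under the following hypotheses.

**Assumptions (A)**

(A1) The functions $f$ and $h$ have locally Lipschitz second derivatives.

(A2) There is $\sigma>0$ such that (1.2) holds for all $z\in\mathcal C$ near $\bar z$.

(A3) The point $\bar z$ is regular.

By (A2), every point of $\mathcal S$ near $\bar z$ is a local minimizer. For isolated $\bar z$, (A2) is the notion of an essential local minimizer of second order; see [12]. If the distance from $z\in\mathcal C$ to the feasible set is locally $\mathcal O(\|h(z)\|)$, then (A2) is equivalent to ordinary quadratic growth of $f$ on the feasible set, because $f$ is locally Lipschitz.

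For comparison we recall the conditions of [21] in the polyhedral case. The point $\bar z$ is *weakly stationary* if, for some $\nu$, the vector $g=\nabla f(\bar z)+\nabla h(\bar z)\nu$ satisfies $\bar z\circ g=0$. It is *strongly stationary* if, in addition, $g$ is nonnegative in the components of $x$ and in both components of each pair with $\bar w_i=\bar y_i=0$. MPCC-LICQ says that $L_{\bar z}\nabla h(\bar z)$ is injective. With $H=\nabla^2(f+\nu^Th)(\bar z)$, MPCC-SOSC says that $d^THd>0$ for all $d\neq0$ such that

$$h'(\bar z)d=0,\qquad g\circ d=0,\qquad d_i\ge0\ \text{ whenever }\bar z_i=0.\tag{2.1}$$

**Proposition 2.2 (Scope of the assumptions).** *Let (A1) hold.*

*(i) The regular points form an open dense subset of $\mathcal S$ that contains every isolated point.*

*(ii) In the polyhedral case, strong stationarity and MPCC-SOSC imply that $\bar z$ is isolated in $\mathcal S$ and that (A2) and (A3) hold.*

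*Proof.* (i) Openness and the claim about isolated points follow from the definition. Each of the three ranks is bounded and lower semicontinuous. Hence, in any nonempty relatively open subset of $\mathcal S$, a point that maximizes their sum is regular.

(ii) It suffices to prove (1.2) with $\|z-\bar z\|$ in place of the distance. If this fails, there are $z^j\in\mathcal C$ with $t_j=\|z^j-\bar z\|\downarrow0$, $(z^j-\bar z)/t_j\to d$ and $\max\{f(z^j)-f(\bar z),\|h(z^j)\|\}=o(t_j^2)$. Expanding $f+\nu^Th$ gives

$$g^T(z^j-\bar z)+\tfrac12t_j^2\,d^THd\le o(t_j^2).$$

For large $j$, each term $g_i(z^j_i-\bar z_i)$ is nonnegative, by strong stationarity and complementarity. Thus the unit vector $d$ satisfies (2.1) and $d^THd\le0$, a contradiction. ∎

Assumptions (A) are in force for the rest of this section. Let $\tau=1$ if $b(\bar z)\in\operatorname{range}B(\bar z)$, and let $\tau=0$ otherwise. The second value covers minimizers that have no Lagrange multiplier. Define

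$$\mathcal L(z,\lambda)=\tau f(z)+\lambda^Tc(z),\qquad \Psi(z,\lambda,s)=\big(z\circ\nabla_z\mathcal L(z,\lambda),\ c(z),\ z\circ s\big).\tag{2.2}$$

From now on $v$ denotes a point of $\mathcal S$ sufficiently close to $\bar z$. Put

$$\Lambda_v=\{\lambda:\tau b(v)+B(v)\lambda=0\},\qquad \Lambda_v^0=\ker B(v)=\big(c'(v)N_v^\perp\big)^\perp,$$

$$D_v=N_v^\perp\cap\ker c'(v)=L_v\ker B(v)^*.$$

Let $\mathcal T_v$ be the tangent cone to $\mathcal S$ at $v$, that is, the set of limits of $(v^j-v)/t_j$ with $v^j\in\mathcal S$ and $t_j\downarrow0$. We drop the subscript from these sets, and from $N_v$ and the objects $R_v,\Gamma_v$ below, when $v=\bar z$.

By (A3), $b(v)\in\operatorname{range}B(v)$ exactly when $\tau=1$. In particular $\Lambda_v\ne\emptyset$. The pseudoinverse is locally Lipschitz on matrices of fixed rank [23]. Consequently:

**(L)** The maps $L_v^\dagger$ and $B(v)^\dagger$, the projections onto the kernels and ranges of $L_v$, $B(v)$ and $B(v)^*$, and the element $p_v$ are bounded Lipschitz functions of $v$. So is $\Pi_{\Lambda_v}\lambda$, uniformly for bounded $\lambda$.

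For $\lambda\in\Lambda_v$, the vector $g=\nabla_z\mathcal L(v,\lambda)$ lies in $N_v$. By (J3), the operator

$$M_v(\lambda)=\nabla_{zz}\mathcal L(v,\lambda)+L_v^\dagger L_g$$

is self-adjoint. Its second term accounts for the curvature of the cone and vanishes in the polyhedral case. The *reduced Hessian* is $R_v(\lambda)=\Pi_{D_v}M_v(\lambda)|_{D_v}$. It is an affine function of $\lambda\in\Lambda_v$.

Let $d\in D_v$ and $a=\frac12L_v^\dagger d$. Since $g\circ v=0$, we have $\langle g,Q_av\rangle=2\langle g\circ a,v\circ a\rangle=\frac12\langle d,L_v^\dagger L_gd\rangle$. Therefore

$$\langle d,R_v(\lambda)d\rangle=\langle d,\nabla_{zz}\mathcal L(v,\lambda)d\rangle+2\langle g,Q_av\rangle.\tag{2.3}$$

Define $\Gamma_v(d)=\Pi_{\Lambda_v^0}\big(c''(v)[d,d]+2c'(v)Q_av\big)$. Then (2.3) gives

$$\langle d,(R_v(\lambda')-R_v(\lambda))d\rangle=(\lambda'-\lambda)^T\Gamma_v(d)\qquad(\lambda,\lambda'\in\Lambda_v).\tag{2.4}$$

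Finally, the equation $\Psi'(v,\lambda,p_v)(\delta z,\delta\lambda,\delta s)=(r_1,r_2,r_3)$ reads

$$r_1=(L_g+L_v\nabla_{zz}\mathcal L)\delta z+B(v)\delta\lambda,\qquad r_2=c'(v)\delta z,\qquad r_3=L_{p_v}\delta z+L_v\delta s.\tag{2.5}$$

Applying $\Pi_{D_v}L_v^\dagger$ to the first relation and $\Pi_{N_v}$ to the third yields

$$\Pi_{D_v}M_v(\lambda)\delta z=\Pi_{D_v}L_v^\dagger r_1,\qquad c'(v)\delta z=r_2,\qquad \Pi_{N_v}\delta z=\Pi_{N_v}r_3.\tag{2.6}$$

The next lemma converts the growth condition into a statement about $R_v$ and $\Gamma_v$.

**Lemma 2.3 (Curvature from growth).** *There is $\sigma_1>0$, independent of $v$, such that*

$$|\langle d,R_v(\lambda)d\rangle|+(1+\|\lambda\|)\,\|\Gamma_v(d)\|\ \ge\ \sigma_1\operatorname{dist}(d,\mathcal T_v)^2\tag{2.7}$$

*for all $\lambda\in\Lambda_v$ and all $d\in D_v$ with $f'(v)d\le0$.*

*Proof.* First consider $z=(x,w,y)=Q_{e+a}v$ for small $a$. By (L), the positive eigenvalues of $v$ are at least $1/C$. By (J1) and (J2), $z\in K$ and its positive eigenvalues obey a bound of the same form. Hence $\|L_w^\dagger\|\le C$.

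Replace $y$ by $y'=Q_{p_w}y$. By (J2) and (J3), $(x,w,y')\in\mathcal C$ and $y-y'=L_w^\dagger(w\circ y)$. Thus $\|y-y'\|\le C\|c(z)\|$. Applying (A2) at $(x,w,y')$ and using the Lipschitz continuity of $f$ and $h$, we obtain

$$\operatorname{dist}(z,\mathcal S)^2\le C\big(\max\{f(z)-f(\bar z),0\}+\|c(z)\|\big).\tag{2.8}$$

Now let $a=\frac12L_v^\dagger d$. Since $(\Lambda_v^0)^\perp=c'(v)N_v^\perp$, there is $d'\in N_v^\perp$ with

$$c'(v)d'+c''(v)[d,d]+2c'(v)Q_av=\Gamma_v(d).\tag{2.9}$$

Put $a(t)=\frac12L_v^\dagger(td+\frac12t^2d')$ and $z(t)=Q_{e+a(t)}v$. The identity $Q_{e+a}=I+2L_a+Q_a$ gives

$$z(t)=v+td+\tfrac12t^2(d'+2Q_av)+o(t^2).$$

The vector $g$ is orthogonal to $d$ and $d'$. So (2.9) and (2.3) give

$$c(z(t))=\tfrac12t^2\Gamma_v(d)+o(t^2),$$

$$\tau\big(f(z(t))-f(\bar z)\big)+\lambda^Tc(z(t))=\tfrac12t^2\langle d,R_v(\lambda)d\rangle+o(t^2).$$

If $\tau=1$, it follows that

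$$f(z(t))-f(\bar z)\le\tfrac12t^2\big(|\langle d,R_v(\lambda)d\rangle|+\|\lambda\|\|\Gamma_v(d)\|\big)+o(t^2).\tag{2.10}$$

If $\tau=0$, then $b(v)\notin\operatorname{range}B(v)$, so some $d_0\in L_v\ker B(v)^*=D_v$ has $f'(v)d_0<0$. Adding a large multiple of $d_0$ to $d'$ preserves (2.9). Because $f'(v)d\le0$, it also makes $f(z(t))\le f(\bar z)$ for small $t>0$. Thus (2.10) holds in this case too.

Insert $z(t)$ into (2.8), divide by $t^2$ and let $t\downarrow0$. The definition of $\mathcal T_v$ gives $\liminf\operatorname{dist}(z(t),\mathcal S)/t\ge\operatorname{dist}(d,\mathcal T_v)$, and (2.7) follows. ∎

No smoothness of $\mathcal S$ has been assumed. We now show that its tangent cones are nevertheless subspaces, and that they account for the whole kernel of a reduced Hessian of maximal rank.

**Proposition 2.4 (Tangent space of $\mathcal S$).**

*(i) We have $\mathcal T_v\subseteq\ker R_v(\lambda)$ for every $\lambda\in\Lambda_v$, with equality when $\lambda$ maximizes the rank of $R_v$ over $\Lambda_v$. In particular, $\mathcal T_v$ is a subspace of $D_v$, and (2.7) holds for all $d\in D_v$.*

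*(ii) If $z$ is sufficiently close to $\bar z$ and $v$ is a nearest point of $\mathcal S$ to $z$, then $\|\Pi_{\mathcal T}(z-v)\|\le\frac12\|z-v\|$.*

*Proof.* (i) Let $d=\lim(v^j-v)/t_j\in\mathcal T_v$ and $\lambda^j=\Pi_{\Lambda_{v^j}}\lambda$. Then $\Psi(v^j,\lambda^j,p_{v^j})=0$. By (L), the quotients $(\lambda^j-\lambda)/t_j$ and $(p_{v^j}-p_v)/t_j$ are bounded. Along a subsequence we obtain a null vector $(d,\delta\lambda,\delta s)$ of $\Psi'(v,\lambda,p_v)$. By (2.6), $d\in D_v$ and $R_v(\lambda)d=0$.

Conversely, let $R=R_v(\lambda)$ have maximal rank, and let $d$ be a unit vector in its kernel. Take $\lambda'\in\Lambda_v$ and put $A=R_v(\lambda')-R$. The compression of $R+tA$ to $\operatorname{range}R\oplus\mathbb Rd$ has determinant

$$t\,\langle d,Ad\rangle\det\big(R|_{\operatorname{range}R}\big)+o(t).$$

Maximality of the rank forces $\langle d,Ad\rangle=0$. Since $\lambda'$ is arbitrary, (2.4) gives $\Gamma_v(d)=0$.

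Lemma 2.3 applies to at least one of $\pm d$ and places it in $\mathcal T_v$. As $f$ is constant on $\mathcal S$, this implies $f'(v)d=0$. The lemma therefore applies to $d$ itself, and $d\in\mathcal T_v$. Both sides of (2.7) are now even in $d$, so the sign restriction can be dropped.

(ii) Fix $d\in\mathcal T$ and $\lambda\in\Lambda$. By (L), there are $d_v\in D_v$ and $\lambda_v\in\Lambda_v$ that tend to $d$ and $\lambda$ as $v\to\bar z$. Again by (L), the left side of (2.7) at $(v,\lambda_v,d_v)$ tends to its value at $(\bar z,\lambda,d)$. That value is zero by (i) and (2.4). Hence $\operatorname{dist}(d,\mathcal T_v)\to0$.

If $v$ is nearest to $z$, then $z-v$ is orthogonal to the subspace $\mathcal T_v$. Therefore $|\langle z-v,d\rangle|\le\operatorname{dist}(d,\mathcal T_v)\|z-v\|$. Apply this to an orthonormal basis of $\mathcal T$. ∎

Let $D^\circ=D\cap\mathcal T^\perp$. By Proposition 2.4, every $R(\lambda)$ maps $D^\circ$ into itself. For $\xi$ in the cube $\Xi=[-1,1]^l$, put $\lambda(\xi)=\Pi_\Lambda\xi$. For $\kappa\ge1$, define

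$$\Xi_\kappa=\{\xi\in\Xi:\ \|R(\lambda(\xi))d\|\ge\|d\|/\kappa\ \text{ for all }d\in D^\circ\}.\tag{2.11}$$

**Proposition 2.5 (Random multipliers).** *If $\xi$ is uniformly distributed on $\Xi$, then $\Pr(\xi\notin\Xi_\kappa)\le C/\kappa$.*

*Proof.* Write $n=\dim D^\circ$ and $\alpha=1/\kappa$. We may assume $n\ge1$ and, after enlarging $C$, that $\alpha\le\sigma_1/2$. By (2.4),

$$A(\xi):=R(\lambda(\xi))|_{D^\circ}=A_0+\sum_{j=1}^l\xi_jA_j,\qquad \langle d,A_jd\rangle=\Gamma(d)_j.$$

If $\xi\notin\Xi_\kappa$, then $A(\xi)$ has a unit eigenvector $d$ with eigenvalue in $[-\alpha,\alpha]$. Here $\operatorname{dist}(d,\mathcal T)=1$, and $\lambda(\xi)$ is bounded on $\Xi$. So (2.7) gives $|\langle d,A_jd\rangle|\ge\gamma$ for some $j$, where $\gamma>0$ is independent of $\xi$ and $\kappa$. Let $E_j$ be the closed set of all $\xi\in\Xi$ that admit such an eigenvector for the index $j$.

Fix all coordinates except $t=\xi_j$, and write $A(t)$ for the matrix. By Rellich's theorem [18, Chapter II, §6], it has real analytic eigenvalues $\beta_1(t),\dots,\beta_n(t)$ and real analytic orthonormal eigenvectors $d_1(t),\dots,d_n(t)$. Differentiating the eigenvalue equation gives

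$$\langle d_{i'},A_jd_i\rangle=\beta_i'\,\langle d_{i'},d_i\rangle\qquad\text{whenever }\beta_i(t)=\beta_{i'}(t).$$

Outside a finite subset of $[-1,1]$, two branches that meet are identical. At such $t$, every unit eigenvector $d$ for $\beta_i(t)$ satisfies $\langle d,A_jd\rangle=\beta_i'(t)$. The section of $E_j$ therefore has length at most

$$\frac1\gamma\sum_{i=1}^n\int_{\{|t|\le1,\ |\beta_i(t)|\le\alpha\}}|\beta_i'(t)|\,dt=\frac1\gamma\int_{-\alpha}^{\alpha}\#\{(i,t):|t|\le1,\ \beta_i(t)=\beta\}\,d\beta.$$

For all but finitely many $\beta$, the function $\det(A(t)-\beta I)=\prod_i(\beta_i(t)-\beta)$ is a nonzero polynomial in $t$ of degree at most $n$. Counting its zeros with multiplicity bounds the last integrand by $n$. Hence $\Pr(E_j)\le n\alpha/\gamma$. Summing over $j$ completes the proof. ∎

## 3. Algorithm.

We smooth the complementarity constraint as in [7] and consider the barrier problem

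$$\min_z\ \tau f(z)-\mu\ln\det z\qquad\text{s.t.}\quad h(z)=0,\quad w\circ y=\mu e,$$

where $\det z$ is the product of the eigenvalues of $z$. Its primal-dual optimality conditions are

$$\nabla_z\mathcal L(z,\lambda)=s,\qquad h(z)=0,\qquad w\circ y=\mu e,\qquad z\circ s=\mu e.\tag{3.1}$$

Multiply the first equation by $z$ and use the last. With $u=(z,\lambda,s)$ and $\mathbf e=(e,(0,e),e)$, the system becomes

$$\Psi(u)=\mu\mathbf e.\tag{3.2}$$

For $z\in\operatorname{int}K$ the two systems are equivalent. They differ on the boundary, where (3.2) no longer ties $s$ to $\nabla_z\mathcal L$. The variable $s$ can thus remain strictly complementary to $z$ even when the active part of $\nabla_z\mathcal L$ is singular or has the wrong sign. This is why neither strict complementarity nor strong stationarity is needed.

Let $\rho=\|\Psi(u)\|$ and $\mu=\rho^2$. The step $du=(dz,d\lambda,ds)$ is the regularized Newton step for (3.2):

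$$du=\arg\min_{\delta u}\ \|\Psi(u)-\mu\mathbf e+\Psi'(u)\delta u\|^2+\mu\|\delta u\|^2.\tag{3.3}$$

It is found from one linear system with the positive definite matrix $\Psi'(u)^*\Psi'(u)+\mu I$. The next iterate is

$$z^+=\Pi_K(z+dz)+\mu e,\qquad\lambda^+=\lambda+d\lambda,\qquad s^+=\Pi_K(s+ds)+\mu e.\tag{3.4}$$

The projection $\Pi_K$ replaces negative eigenvalues by zero.

It remains to determine $\tau$ and the initial dual variables. Given $z^0$ and $\varepsilon>0$, the algorithm takes $\tau=1$ if

$$\min_\lambda\ \|b(z^0)+B(z^0)\lambda\|^2+\varepsilon\|\lambda\|^2\ \le\ \sqrt\varepsilon,\tag{3.5}$$

and $\tau=0$ otherwise. Lemma 4.2 shows that this agrees with the definition in §2. Given $\xi\in\Xi$, it then sets

$$(\lambda^0,s^0)=\arg\min_{\lambda,s}\ \|\Psi(z^0,\lambda,s)\|^2+\varepsilon\|(\lambda,s)-(\xi,e)\|^2.\tag{3.6}$$

Both are linear least squares problems. Explicitly, $s^0=\varepsilon(z^0\circ z^0+\varepsilon e)^{-1}\in\operatorname{int}K$.

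> **Algorithm 1**
>
> Input: $z^0\in\operatorname{int}K$, $\varepsilon>0$ and $\xi\in\Xi$.
>
> Determine $\tau$ from (3.5) and $(\lambda^0,s^0)$ from (3.6).
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Set $\rho^k=\|\Psi(u^k)\|$ and $\mu^k=(\rho^k)^2$.
> 2. Obtain $du^k$ from (3.3).
> 3. Obtain $u^{k+1}$ from (3.4).
>
> **end for**

All iterates satisfy $z^k,s^k\in\operatorname{int}K$. Hence $z^k\circ s^k\ne0$, so $\mu^k>0$ and every step is well defined.

## 4. Local convergence.

Throughout this section Assumptions (A) hold. For $\kappa\ge1$ and $\xi\in\Xi_\kappa$, define

$$u^*=(\bar z,\lambda(\xi),p_{\bar z}),\qquad\mathcal U=\{(z,\lambda,s): z\in\mathcal S,\ s\in K,\ \Psi(z,\lambda,s)=0\},\qquad\Delta(u)=\operatorname{dist}(u,\mathcal U).$$

The set $\mathcal U$ is closed and contains $u^*$. As $\xi$ varies, $u^*$ stays in a bounded set. So $\Psi$ and $\Psi'$ have Lipschitz constants on the unit ball about $u^*$ that do not depend on $\xi$. No constant below depends on $\xi$, $\kappa$ or $\varepsilon$ unless this is displayed.

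We first prove an error bound, then locate the initial iterate, and then estimate the progress of one step.

**Lemma 4.1 (Error bound).** *There is $c_1\in(0,1]$ such that*

$$\Delta(u)\le C\kappa\|\Psi(u)\|\qquad\text{whenever }\|u-u^*\|\le c_1/\kappa.\tag{4.1}$$

*Proof.* Let $u=(z,\lambda,s)$ and $\theta=\|u-u^*\|$. Let $v$ be a nearest point of $\mathcal S$ to $z$, and put

$$\hat u=(v,\ \Pi_{\Lambda_v}\lambda,\ \Pi_{N_v}s).$$

By (L), $\|\hat u-u^*\|\le C\theta$ and $\|s-p_v\|\le C\theta$. For small $\theta$ we have $e+s-p_v\in K$, and hence $\Pi_{N_v}s=Q_{p_v}(e+s-p_v)\in K$. Thus $\hat u\in\mathcal U$.

Write $u-\hat u=(\delta z,\delta\lambda,\delta s)$. By construction, $\delta\lambda\perp\Lambda^0_v$ and $\delta s\perp N_v$. For small $\theta$, Proposition 2.4(ii) and (L) give

$$\|\Pi_{\mathcal T}\delta z\|\le\tfrac12\|\delta z\|,\qquad\|\Pi_{\Lambda^0}\delta\lambda\|\le\tfrac12\|\delta\lambda\|,\qquad\|\Pi_N\delta s\|\le\tfrac12\|\delta s\|.\tag{4.2}$$

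Let $r=\Psi'(u^*)(u-\hat u)$. The space $D$ is the common kernel of $c'(\bar z)$ and $\Pi_N$. So the last two equations of (2.6) give $\|\delta z-\Pi_D\delta z\|\le C\|r\|$. The first equation then gives $\|R(\lambda(\xi))\Pi_D\delta z\|\le C\|r\|$.

Since $R(\lambda(\xi))$ vanishes on $\mathcal T$ and $\xi\in\Xi_\kappa$, we obtain $\|\Pi_{D^\circ}\delta z\|\le C\kappa\|r\|$. Together with (4.2), this shows

$$\|\delta z\|\le C\kappa\|r\|.$$

Next, (2.5) yields $\|B(\bar z)\delta\lambda\|+\|L_{\bar z}\delta s\|\le C\kappa\|r\|$. The kernels of these two maps are $\Lambda^0$ and $N$. So (4.2) gives $\|\delta\lambda\|+\|\delta s\|\le C\kappa\|r\|$.

Finally, $\Psi(\hat u)=0$ implies $\|r-\Psi(u)\|\le C\theta\|u-\hat u\|$. Altogether,

$$\|u-\hat u\|\le C\kappa\|\Psi(u)\|+C\kappa\theta\|u-\hat u\|.$$

For $c_1$ small, the last term can be absorbed on the left. ∎

**Lemma 4.2 (Initial iterate).** *Suppose $\operatorname{dist}(z^0,\mathcal S)\le\varepsilon$ and $\|z^0-\bar z\|+\varepsilon$ is sufficiently small, independently of $\xi$. Then (3.5) selects the value of $\tau$ defined in §2, and*

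$$\Delta(u^0)\le C\varepsilon,\qquad\|u^0-u^*\|\le C(\|z^0-\bar z\|+\varepsilon).\tag{4.3}$$

*Proof.* Let $v$ be a nearest point of $\mathcal S$ to $z^0$. Then $\|z^0-v\|\le\varepsilon$ and $\|v-\bar z\|\le2\|z^0-\bar z\|$.

Suppose $b(\bar z)\in\operatorname{range}B(\bar z)$. The trial point $\lambda=-B(v)^\dagger b(v)$ shows that the minimum in (3.5) is at most $C\varepsilon$, so the test is passed. In the other case, (L) gives $\operatorname{dist}(b(v),\operatorname{range}B(v))\ge1/C$. Comparison with $\lambda=0$ shows that the minimizer in (3.5) has $\|\lambda\|\le C\varepsilon^{-1/2}$. Hence $\|b(z^0)+B(z^0)\lambda\|\ge1/C-C\sqrt\varepsilon$, and the test fails.

To analyze (3.6), write

$$\eta=(\lambda,s),\qquad G(z)\eta=(B(z)\lambda,\ L_zs),\qquad\beta(z)=(\tau b(z),\ 0).$$

The projection of $(\xi,e)$ onto $\{\eta:\beta(v)+G(v)\eta=0\}$ is $\hat\eta=(\Pi_{\Lambda_v}\xi,\ p_v)$. By (L), $(\xi,e)-\hat\eta=G(v)^*\omega$ for some $\omega$ with $\|\omega\|\le C$. With $G=G(z^0)$, the normal equations of (3.6) give

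$$(G^*G+\varepsilon I)(\eta^0-\hat\eta)=-G^*\big(\beta(z^0)+G\hat\eta\big)+\varepsilon G(v)^*\omega=G^*\mathcal O(\varepsilon)+\mathcal O(\varepsilon^2).$$

Because $\|G-G(v)\|\le C\varepsilon$, each singular value of $G$ is either at most $C\varepsilon$ or at least $1/C$. Therefore $\|(G^*G+\varepsilon I)^{-1}G^*\|\le C$. Also $\|(G^*G+\varepsilon I)^{-1}\|\le1/\varepsilon$. It follows that $\|\eta^0-\hat\eta\|\le C\varepsilon$.

The point $(v,\hat\eta)$ belongs to $\mathcal U$, and by (L) it lies within $C\|z^0-\bar z\|$ of $u^*$. This proves (4.3). ∎

**Lemma 4.3 (One step).** *There is $c_2>0$ such that, if $z,s\in\operatorname{int}K$, $\|u-u^*\|\le c_1/(2\kappa)$ and $\Delta(u)\le c_2/\kappa^2$, then*

$$\|u^+-u\|\le C\kappa\,\Delta(u),\qquad\Delta(u^+)\le C\kappa^3\Delta(u)^2.\tag{4.4}$$

*Proof.* Write $\Delta=\Delta(u)$, and let $\hat u$ be a nearest point of $\mathcal U$ to $u$. Lipschitz continuity gives $\rho\le C\Delta$, and Lemma 4.1 gives $\Delta\le C\kappa\rho$.

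By Taylor's theorem, the objective of (3.3) at $\delta u=\hat u-u$ is at most $C\Delta^4$. Each of its two terms at the minimizer obeys the same bound. Hence

$$\|du\|\le C\Delta^2/\rho\le C\kappa\Delta,\qquad\|\Psi(u)+\Psi'(u)du\|\le C\Delta^2.$$

If $c_2$ is small, $u+du$ lies within $c_1/\kappa$ of $u^*$. Taylor's theorem gives $\|\Psi(u+du)\|\le C\kappa^2\Delta^2$, and Lemma 4.1 then gives $\Delta(u+du)\le C\kappa^3\Delta^2$.

The projection onto $K\times\mathbb R^l\times K$ is nonexpansive, and it fixes $u$ and every point of $\mathcal U$. The shift in (3.4) has norm $\mathcal O(\mu)=\mathcal O(\Delta^2)$. Both bounds in (4.4) follow. ∎

**Theorem 4.4 (Quadratic convergence).** *Suppose Assumptions (A) hold. There is $C_0\ge1$, depending only on the problem and on $\bar z$, with the following property. Let $\kappa\ge1$, $\xi\in\Xi_\kappa$, $z^0\in\operatorname{int}K$ and*

$$\|z^0-\bar z\|\le\frac1{C_0\kappa},\qquad\operatorname{dist}(z^0,\mathcal S)\le\varepsilon\le\frac1{C_0\kappa^3}.\tag{4.5}$$

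*Then the iterates of Algorithm 1 converge to a point $u^\infty\in\mathcal U$. Its primal part $z^\infty\in\mathcal S$ is a local minimizer of (1.1), and equals $\bar z$ if $\bar z$ is isolated in $\mathcal S$. Moreover,*

$$\|u^{k+1}-u^\infty\|\le C\kappa^4\|u^k-u^\infty\|^2\qquad(k\ge0),\tag{4.6}$$

$$\|z^{k+1}-z^\infty\|\le C\kappa^{14}\|z^k-z^\infty\|^2\qquad(k\ge1).\tag{4.7}$$

*Almost every $\xi\in\Xi$ belongs to some $\Xi_\kappa$. If $z^0\in\operatorname{int}K$ and $\varepsilon\ge\operatorname{dist}(z^0,\mathcal S)$ are fixed and $\xi$ is uniform on $\Xi$, these conclusions hold for some $\kappa$ with probability at least*

$$1-C\big(\|z^0-\bar z\|+\varepsilon^{1/3}\big).$$

*Proof.* Let $C_1$ be the constant in (4.4), and write $\Delta_k=\Delta(u^k)$. By Lemma 4.2, for $C_0$ large, (4.5) implies

$$\|u^0-u^*\|+2C_1\kappa\Delta_0\le\frac{c_1}{2\kappa},\qquad\Delta_0\le\frac{c_2}{\kappa^2},\qquad C_1\kappa^3\Delta_0\le\frac12.$$

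By induction, Lemma 4.3 applies at every iterate, with $\Delta_{k+1}\le\Delta_k/2$ and $\|u^k-u^0\|\le2C_1\kappa\Delta_0$. The steps are summable, so $u^k$ converges to some $u^\infty\in\mathcal U$, and

$$\Delta_k\le\|u^k-u^\infty\|\le2C_1\kappa\Delta_k.$$

Since $\|z^\infty-\bar z\|\le C/C_0$, the claims about $z^\infty$ hold for $C_0$ large. We also have

$$\|u^{k+1}-u^\infty\|\le C\kappa^4\Delta_k^2,\tag{4.8}$$

which proves (4.6).

Because $w^\infty\circ y^\infty=0$, the point $z^\infty$ has a zero eigenvalue. Let $e_i$ be the corresponding idempotent. For $k\ge1$, (3.4) gives $\langle z^k-z^\infty,e_i\rangle\ge\mu^{k-1}$. Using (4.1) and (4.4),

$$\|z^k-z^\infty\|\ \ge\ (\rho^{k-1})^2\ \ge\ \frac{\Delta_{k-1}^2}{C\kappa^2}\ \ge\ \frac{\Delta_k}{C\kappa^5}.$$

Substituting this into (4.8) proves (4.7).

By Proposition 2.5, the union of the sets $\Xi_\kappa$ has full measure in $\Xi$. For the probability bound, define $\kappa$ by $1/\kappa=C_0(\|z^0-\bar z\|+\varepsilon^{1/3})$. If $\kappa\ge1$, then (4.5) holds and Proposition 2.5 applies. Otherwise the bound is trivial for $C\ge C_0$. ∎

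We close the section by returning to the setting of [21], where a multiplier estimate is available and can be used to compute $\varepsilon$. In the polyhedral case, define

$$r(z,\nu)=\|z\circ(\nabla f(z)+\nabla h(z)\nu)\|+\|h(z)\|+\|\min(w,y)\|.$$

**Corollary 4.6 (Polyhedral case).** *Suppose the problem is polyhedral, (A1) and (A2) hold, and $\bar z$ is isolated in $\mathcal S$ and weakly stationary with multiplier $\nu^*$.*

*(i) For almost every $\xi\in\Xi$ there is a neighborhood of $(\bar z,\nu^*)$ such that, for each $(z^0,\nu^0)$ in it with $z^0>0$, Algorithm 1 with $\varepsilon=r(z^0,\nu^0)^{1/3}$ satisfies (4.6) and (4.7) for some $\kappa$, with $z^\infty=\bar z$.*

*(ii) If strong stationarity, MPCC-SOSC and MPCC-LICQ hold, this is true for every $\xi\in\Xi$, and the multipliers of $h$ converge to $\nu^*$.*

*Proof.* (i) We show that $\|z-\bar z\|^2=\mathcal O(r)$, where $r=r(z,\nu)$, as $(z,\nu)\to(\bar z,\nu^*)$ with $z\ge0$. Constants may depend on $\nu^*$ here. Put

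$$d=z-\bar z,\qquad g=\nabla f(z)+\nabla h(z)\nu,\qquad g^*=\nabla f(\bar z)+\nabla h(\bar z)\nu^*.$$

If $\bar z_i=0$, then $g_id_i=g_iz_i=\mathcal O(r)$. If $\bar z_i>0$, then $g_i=\mathcal O(r)$. So $g^Td=\mathcal O(r)$. If $g_i^*\ne0$, then $\bar z_i=0$ and $g_i$ is bounded away from zero, whence $d_i=\mathcal O(r)$. So $(g^*)^Td=\mathcal O(r)$ as well.

Let $H=\nabla^2(f+\nu^{*T}h)(\bar z)$. Expanding $f+\nu^{*T}h$ about $\bar z$, and $f+\nu^Th$ about $z$, gives

$$f(z)-f(\bar z)=\tfrac12d^THd+\mathcal O(r)+o(\|d\|^2),$$

$$f(z)-f(\bar z)=-\tfrac12d^THd+\mathcal O(r)+o(\|d\|^2).$$

Adding these eliminates $H$. Setting the smaller member of each pair $(w_i,y_i)$ to zero moves $z$ into $\mathcal C$ by a distance of at most $r$. Now (A2) gives $\|d\|^2\le\mathcal O(r)+o(\|d\|^2)$, as required.

Thus $\varepsilon=r^{1/3}$ bounds $\|z^0-\bar z\|$ near $(\bar z,\nu^*)$, and it tends to zero as $(z^0,\nu^0)\to(\bar z,\nu^*)$. Theorem 4.4 applies.

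(ii) Write $\lambda=(\lambda_h,\lambda_{cc})$. Complementarity gives $B(\bar z)\lambda=L_{\bar z}\nabla h(\bar z)\lambda_h$. So MPCC-LICQ forces $\lambda_h=\nu^*$ on $\Lambda$. Every $d\in D$ satisfies (2.1) and $d_w\circ d_y=0$. Hence $\langle d,R(\lambda)d\rangle=d^THd$ for all $\lambda\in\Lambda$, and this form is positive definite on $D$. It follows that $\Xi_\kappa=\Xi$ for large $\kappa$. ∎

By Proposition 2.2(ii), part (ii) covers every problem admitted by [21, Theorem 4.5]. It asks for no strict complementarity, and for no estimate of the multipliers of the bounds or of the complementarity constraints.

## 5. Examples.

The examples below are analytical; we report no computations. A free variable stands for a nonnegative variable that has been shifted so that its bound is inactive.

**5.1. Degenerate polyhedral problems.** For $\omega\in\mathbb R^2$ with polar angle $\phi$, define the quadratic forms $\psi_j(\omega)=\|\omega\|^2\cos(2\phi+2\pi j/3)$, $j=1,2,3$. They have trace zero and sum zero, and $\max_j\psi_j(\omega)\ge\frac12\|\omega\|^2$. Forms of this type go back to [1]. With $\omega$ and $\eta$ free, consider

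$$\begin{array}{ll}\min & \eta+2x_4-y\\ \text{s.t.} & x_j+\psi_j(\omega)-\eta=0,\quad j=1,2,3\\ & y-x_4-w=0\\ & x\ge0,\quad 0\le w\perp y\ge0.\end{array}$$

On $\mathcal C$ we have $\eta\ge\frac12\|\omega\|^2-\|h\|$, $y\le x_4+\|h\|$ and $w\le\|h\|$. Hence $f\ge\eta+x_4-\|h\|$. It follows that $\|\omega\|^2$, $|\eta|$, $\|x\|$, $w$ and $y$ are all at most $C\max\{f,\|h\|\}$. So the origin is an isolated solution that satisfies Assumptions (A).

It is not strongly stationary, because the $w$ and $y$ components of $\nabla f+\nabla h\,\nu$ sum to $-1$ for every $\nu$. MPCC-LICQ fails. The space $D$ is the $\omega$-plane, and every reduced Hessian has trace zero, so none is positive definite. The least norm multiplier weights the three forms equally and has $R=0$. Thus $\xi=0$ belongs to no $\Xi_\kappa$, which explains the random choice in (3.6).

Now add a free variable $\omega_3$ and replace the argument of each $\psi_j$ by $(\omega_1-\omega_3^2,\omega_2)$. The solutions form a parabola of regular points, and (A2) still holds. By Proposition 2.4, every reduced Hessian is singular. Theorem 4.4 applies all the same.

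The case $\tau=0$ occurs for the problem of minimizing $\eta+w+y$ subject to $\eta^2=0$ and $0\le w\perp y\ge0$. The origin satisfies Assumptions (A) and is not even weakly stationary.

**5.2. Semidefinite complementarity.** Let $w,y$ be complementary positive semidefinite matrices of order two. For $0<\alpha^2<\frac12$, minimize

$$\tfrac12\left\|w-\begin{pmatrix}1&\alpha\\\alpha&0\end{pmatrix}\right\|^2+\tfrac12\left\|y-\begin{pmatrix}0&\alpha\\\alpha&1\end{pmatrix}\right\|^2.$$

Near $\bar w=\operatorname{diag}(1,0)$ and $\bar y=\operatorname{diag}(0,1)$, a feasible pair is described by its two positive eigenvalues $\zeta_1,\zeta_2$ and a rotation angle $\phi$. Up to a constant, the objective equals

$$\tfrac12(\zeta_1-\cos^2\phi-\alpha\sin2\phi)^2+\tfrac12(\zeta_2-\cos^2\phi+\alpha\sin2\phi)^2+(2-4\alpha^2)\phi^2+\mathcal O(\phi^4).$$

So $(\bar w,\bar y)$ is an isolated solution that satisfies Assumptions (A).

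The direct analogue of the approach in [21] would impose $\langle w,y\rangle\le0$ together with the cone constraints. That formulation has no Lagrange multiplier here. Stationarity in $w$ would force $\nabla_wf$ to be diagonal, whereas its off-diagonal entry is $-\alpha$. This kind of failure is discussed in [6].

**5.3. The need for an input besides $z^0$.** Following a classical construction of Robinson, minimize $\eta^2+w+y$ subject to $\eta^7\sin(1/\eta)=0$ and $0\le w\perp y\ge0$. The constraint function, extended by zero at $\eta=0$, is of class $C^3$.

The origin and the points $(\eta,w,y)=(1/(j\pi),0,0)$ are all strongly stationary and satisfy MPCC-SOSC. Each is therefore an isolated solution, at its own objective level, that satisfies Assumptions (A). These points accumulate at the origin, so they cannot have pairwise disjoint neighborhoods of attraction. Consequently, no method whose iterates are determined by the problem and $z^0$ alone converges locally to every such solution.

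## 6. Conclusions.

For an interior point method with one linear system per iteration, the growth condition (1.2) can replace MPCC-LICQ, strong stationarity, MPCC-SOSC and strict complementarity. Given a suitable $\varepsilon$ and almost any $\xi$, the quadratic rate holds for all symmetric cones, at every isolated solution and on an open dense subset of a general solution set.

The analysis is local, and it makes no claim at nonregular points of $\mathcal S$. The limiting multiplier satisfies $z^\infty\circ\nabla_z\mathcal L(z^\infty,\lambda^\infty)=0$, but no sign conditions are asserted for it in general. Combining the iteration with a globally convergent scheme that also supplies $\varepsilon$ is left open.
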